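\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Pal}{\operatorname{Pal}}
\newcommand{\Cg}{\operatorname{Cg}}
\newcommand{\pp}[1]{\langle #1\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{Quantifying over Answer Sets: The Exact Level of the\\
Polynomial Hierarchy for Finite Libraries of Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ASP(Q) extends Answer Set Programming with quantifiers over answer sets.
For unrestricted normal programs, each alternating quantifier is worth one
level of the Polynomial Hierarchy. We determine what a quantifier is worth
when programs generate values from a finite domain and test them with
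modules from a fixed finite library that includes equality and constants.
Every such library has a computable \emph{delay}
$d\in\mathbb N\cup\{\infty\}$. For alternating prefixes of length $n$ that
end with an existential quantifier, coherence is in P if $n\le d$, and is
complete for level $n-d$ of the hierarchy if $n>d$. Every value of $d$
occurs. For unbounded prefixes, coherence is in P if $d=\infty$ and
PSPACE-complete otherwise. Equivalently, we classify constraint satisfaction
with restricted quantification, for every number of quantifiers and every
finite constraint language with equality and constants. The cases $n=1$ and
$n=2$, on which we build, are the CSP dichotomy theorem and the trichotomy
for containment of primitive positive formulas.
\end{abstract}

\noindent\textbf{Keywords:} ASP, Restricted Quantification, Constraint
Satisfaction, Polynomial Hierarchy

\section{Introduction}

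Answer Set Programming (ASP) describes a search problem by a logic program
whose stable models, or answer sets, are the solutions \cite{GL}. Programs
are usually written by generating candidates and then testing them
\cite{Lif}. Amendola, Ricca and Truszczynski \cite{ART} carried this method
beyond NP with ASP(Q), a language with existential and universal quantifiers
over the answer sets of programs. They proved that its coherence problem is
PSPACE-complete, and that for normal programs with $n$ quantifiers it is
complete for level $n$ of the Polynomial Hierarchy (PH).

They also stressed that their quantifiers differ from those of a Quantified
Boolean Formula (QBF). An answer set quantifier ranges over the solutions of
a problem, and that problem depends on earlier choices. Their complexity
results do not reflect this difference, because the quantified programs in
the hardness proofs merely list truth assignments. The difference appears
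when the tests are restricted. For instance, QBFs with a Horn matrix are
tractable, whereas quantifying over the models of Horn formulas is
PSPACE-complete. We therefore ask how much each quantifier adds for a given
stock of tests. The answer tells a modeler how many quantifiers a problem
needs, and an implementer how many can be removed.

We answer the question for generate-and-test programs over any finite domain
and any finite library $\Gamma$ of tests that includes equality and
constants. We consider alternating prefixes that end with an existential
quantifier. A single computable number $d(\Gamma)\in\mathbb N\cup\{\infty\}$,
the \emph{delay}, determines the complexity for all such prefixes.
\begin{quote}
With $n\le d(\Gamma)$ quantifiers, coherence is in P. With $n>d(\Gamma)$
quantifiers, it is complete for level $n-d(\Gamma)$ of PH
(Theorem~\ref{th:main}). Every value of the delay occurs
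(Theorem~\ref{th:all}).
\end{quote}
Thus, once the problem becomes hard, each further quantifier adds exactly
one level. Hardness can nevertheless begin arbitrarily late. For example, a
library of binary tests on five values is tractable with four quantifiers
and NP-complete with five.

For $n=1$ the classification is the dichotomy theorem of Bulatov and Zhuk
for the Constraint Satisfaction Problem (CSP) \cite{Bul,Zhuk}. For $n=2$ it
is the trichotomy that follows from that theorem and the work of Bova, Chen
and Valeriote \cite{BCV} and Barto \cite{Barto}. To our knowledge, the exact
classification is new for every $n\ge3$.

The proof attaches to $\Gamma$ an increasing sequence of constraint
languages, its \emph{stages}. Two additional quantifiers always suffice to
simulate the next stage. Conversely, as long as a stage has a Mal'tsev
polymorphism, two quantifiers can be eliminated at the price of unary
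constraints from the next stage. If a stage has no such polymorphism, the
next one is already NP-hard. The first stage without a Mal'tsev polymorphism
therefore determines the delay.

Section~2 gives the definitions and Section~3 proves the classification.
Section~4 computes delays, and Section~5 compares the results with earlier
work.

\section{Formal Framework}

We recall ASP(Q), introduce programs over a library, and state the results
on constraint languages that we use. Completeness refers to polynomial-time
many-one reductions.

\subsection{Answer Set Programming with Quantifiers}

All programs are propositional. We write $AS(P)$ for the set of answer sets
of $P$ \cite{GL}, and call $P$ \emph{coherent} if $AS(P)\ne\emptyset$. For
$M\in AS(P)$, the program $\mathit{fix}_P(M)$ has the atoms of $M$ as facts,
and a constraint $\leftarrow a$ for every other atom $a$ of $P$. An ASP(Q)
program \cite{ART} has the form
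\begin{equation}\label{eq:aspq}
\Box_1P_1\ \Box_2P_2\cdots\Box_nP_n:C,
\end{equation}
where each $\Box_i$ is $\exists^{st}$ or $\forall^{st}$, each $P_i$ is a
program, and $C$ is a stratified normal program. Given $M\in AS(P_1)$, delete
$\Box_1P_1$ and add $\mathit{fix}_{P_1}(M)$ to the next program, which is $C$
if $n=1$. The program \eqref{eq:aspq} is \emph{coherent} if the result is
coherent for some $M$ (when $\Box_1=\exists^{st}$) or for all $M$ (when
$\Box_1=\forall^{st}$).

\subsection{Programs over a Library}

Let $D$ be a finite domain with $|D|\ge2$. A variable $x$ is represented by
atoms $x_a$, $a\in D$, and is \emph{generated} by the choice rule
$1\{x_a:a\in D\}1$. A \emph{module} is a program with a list of input
variables, whose atoms do not occur in rule heads. It may use disjunction,
negation and recursion on its other, private, atoms. It \emph{accepts} a
tuple of input values if it becomes coherent when the corresponding facts are
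added. A \emph{library} is a finite set of modules, and a \emph{test} is a
copy of a module with renamed inputs and fresh private atoms.

Only the accepted relations will matter, and every relation is accepted by a
module that consists of constraints. We therefore identify a library with a
finite set $\Gamma$ of relations on $D$. \emph{Throughout, every library and
every constraint language contains equality and all constants $\{a\}$,
$a\in D$.} These tests are expressed by constraints
$\leftarrow x_a,\mathit{not}\ y_a$ and $\leftarrow\mathit{not}\ x_a$.

A \emph{$\Gamma$-program} is a program \eqref{eq:aspq} such that:
\begin{itemize}
\item the quantifiers alternate, $\Box_n=\exists^{st}$, and $C=\emptyset$;
\item each $P_i$ consists of generators for a block $X_i$ of new variables,
and of tests on variables in $X_1\cup\dots\cup X_i$.
\end{itemize}
It is given by its blocks and its lists of tests, any of which may be empty.
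The first condition is a normal form, since adjacent equal quantifiers can be
merged and tests in $C$ can be moved under a last existential quantifier.
This adds a quantifier if the prefix ended with $\forall^{st}$, a case to
which we return in Proposition~\ref{pr:univ}.

Let $\varphi_i$ be the conjunction of $\Gamma$-atoms that corresponds to the
tests in $P_i$. Fix answer sets of the earlier programs. By the splitting
theorem \cite{LT}, the assignments to $X_i$ that occur in answer sets of
$P_i$ are exactly those satisfying $\varphi_i$. So the program describes a
\emph{game over $\Gamma$ with $n$ moves}. Two players alternate, and move $i$
assigns values to $X_i$ subject to the \emph{guard} $\varphi_i$. There is no
move $n+1$, and a player who cannot move loses. The first player wins if and
only if
\begin{equation}\label{eq:game}
\exists X_1\bigl(\varphi_1\wedge\neg\exists X_2(\varphi_2\wedge\cdots
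\wedge\neg\exists X_n\,\varphi_n)\bigr).
\end{equation}
The program is coherent if and only if \eqref{eq:game} is true (for odd $n$)
or false (for even $n$).

\subsection{Definability and Polymorphisms}

Let $\Delta$ be a constraint language on $D$, possibly infinite. A
\emph{pp-formula} over $\Delta$ is an existentially quantified conjunction of
$\Delta$-atoms, and $\pp\Delta$ is the set of relations that such formulas
define. We use single letters for tuples of variables, and sometimes treat
the tuples of a relation as the elements of a set.

A \emph{polymorphism} of $\Delta$ is an operation on $D$ that, applied
coordinatewise, preserves every relation of $\Delta$. Because of the
constants, polymorphisms are idempotent: $f(x,\dots,x)=x$. We need three
kinds of idempotent operations.
\begin{itemize}
\item A \emph{weak near-unanimity} (WNU) operation has arity at least three
and satisfies $f(y,x,\dots,x)=f(x,y,x,\dots,x)=\dots=f(x,\dots,x,y)$.
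\item An \emph{edge} operation has some arity $k+1\ge3$. It returns $x$ on
every tuple that has $y$ in one of the sets of positions
$\{1,2\},\{1,3\},\{4\},\dots,\{k+1\}$ and $x$ elsewhere.
\item A \emph{Mal'tsev} operation satisfies $f(x,y,y)=f(y,y,x)=x$. Exchanging
its first two arguments gives an edge operation.
\end{itemize}
We use the following known results.
\begin{description}
\item[(F1)] A relation is in $\pp\Delta$ if and only if all polymorphisms of
$\Delta$ preserve it. For finite $\Delta$ this is decidable \cite{Gei,BKKR}.
\item[(F2)] If $\Delta$ has an edge polymorphism, it has a WNU polymorphism.
If it has no WNU polymorphism, there are $K\in\pp\Delta$ and a surjection
$h:K\to\{0,1\}$ such that, for every $R\subseteq\{0,1\}^k$, the preimage
$h^{-1}(R)\subseteq K^k$ is in $\pp\Delta$ \cite{BJK,MM}.
\item[(F3)] If $\Delta$ is finite and has a WNU polymorphism, the truth of
pp-sentences over $\Delta$ is decidable in polynomial time \cite{Bul,Zhuk}.
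\item[(F4)] If $\Delta$ is finite and has an edge polymorphism $f$, then from
a conjunction of $\Delta$-atoms one can compute in polynomial time a set of
solutions whose closure under $f$ is the set of all solutions \cite{IMMVW}.
Hence containment of pp-formulas over $\Delta$ is in P: project the
generators for the first formula and test them in the second.
\item[(F5)] If $\Delta$ is finite and its algebra of polymorphisms generates a
congruence modular variety, then $\Delta$ has an edge polymorphism
\cite{Barto}.
\item[(F6)] For finite $\Delta$, the existence of a WNU polymorphism and of
an edge polymorphism is decidable \cite{MM,Sig,Barto}.
\end{description}

\section{Complexity issues}

For relations $R$ and $S$ on tuples of variables $x,y$, let
\[
\Pal_y(R,S)(x)\ :=\ \exists y\,R(x,y)\ \wedge\
\forall y\,\bigl(R(x,y)\rightarrow S(x,y)\bigr).
\]
This connective is due to Palyutin \cite{Pal}. The \emph{stages} of a
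language $\Gamma$ are
\[
\Gamma^{(0)}=\pp\Gamma,\qquad
\Gamma^{(s+1)}=\pp{\,\{\Pal_y(R,S):R,S\in\Gamma^{(s)}\}\,}.
\]
The tuple $y$ may be empty, so the stages increase. Our first lemma relates
consecutive stages.

\begin{lemma}\label{le:cross}
If $\Gamma^{(s)}$ has no Mal'tsev polymorphism, then $\Gamma^{(s+1)}$ has no
WNU polymorphism.
\end{lemma}
\begin{proof}
Call a triple $K,L,E\in\Gamma^{(s)}$ with $E\subseteq K\times L$ \emph{bad}
if there are $a,a'\in K$ and $b,b'\in L$ such that $(a,b),(a,b'),(a',b)\in E$
and $(a',b')\notin E$.

A bad triple exists. Let $K=L$ be the set of binary polymorphisms of
$\Gamma^{(s)}$, viewed as tuples of length $|D|^2$, and let $\bx,\by$ be the
two projections. Let $E$ consist of the pairs
$(f(\bx,\by,\by),f(\by,\by,\bx))$, where $f$ is a ternary polymorphism. These
relations are in $\Gamma^{(s)}$ by (F1). The ternary projections give
$(\bx,\by),(\by,\by),(\by,\bx)\in E$, and $(\bx,\bx)\notin E$ by assumption.

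Now choose a bad triple with $|K|+|L|$ minimal, with witnesses $a,a',b,b'$.
The neighborhood $N(u)$ of a vertex of the bipartite graph $E$ is in
$\Gamma^{(s)}$, since we have constants. Restricting $K$ to $N(b)$ leaves the
triple bad, so $N(b)=K$. Likewise $N(a)=L$. Put
\[
K_0=\{u\in K:N(u)=L\},\qquad L_0=\{v\in L:N(v)=K\}.
\]
Suppose that $(u,v)\in E$ with $u\notin K_0$ and $v\notin L_0$, and pick
$v'\in L\setminus N(u)$. Restricting $K$ to its proper subset $N(v)$ leaves
the witnesses $a,u,b,v'$, contrary to minimality. Therefore
\[
E(u,v)\iff u\in K_0\ \text{ or }\ v\in L_0\qquad(u\in K,\ v\in L).
\]
In particular, $K_0=N(b')$ and $L_0=N(a')$ are nonempty proper subsets of $K$
and $L$, and they belong to $\Gamma^{(s)}$.

On $K^3$, the relation $\Pal_v(\bigwedge_{i=1}^3E(u_i,v),\,L_0(v))$ says that
some $u_i$ is outside $K_0$. Symmetrically, $\Gamma^{(s+1)}$ contains the
relation $S\subseteq L^3$ saying that some $v_i$ is outside $L_0$. Then
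$\exists v_1v_2v_3\,(S(v_1,v_2,v_3)\wedge\bigwedge_iE(u_i,v_i))$ says that
some $u_i$ is in $K_0$. So $\Gamma^{(s+1)}$ contains $h^{-1}(\mathrm{NAE})$,
where $h:K\to\{0,1\}$ is the indicator of $K_0$ and NAE is the ternary
not-all-equal relation. Identifying two arguments gives $h(u)\ne h(u')$, and
composing that relation with itself gives the kernel of $h$. Every
polymorphism of $\Gamma^{(s+1)}$ thus induces an idempotent Boolean operation
that preserves NAE. Such an operation is a projection, and no projection
satisfies the WNU identities.
\end{proof}

Call a positive integer $n$ \emph{easy} for $\Gamma$ if
\begin{itemize}
\item $n=2s+1$ and $\Gamma^{(s)}$ has a WNU polymorphism, or
\item $n=2s+2$ and $\Gamma^{(s)}$ has an edge polymorphism.
\end{itemize}
If $2s+2$ is easy, so is $2s+1$, by (F2). If $2s+3$ is easy, then
$\Gamma^{(s)}$ has a Mal'tsev polymorphism by Lemma~\ref{le:cross}, so $2s+2$
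is easy. The easy numbers therefore form an initial segment of the positive
integers. Its length is the \emph{delay} $d(\Gamma)\in\mathbb N\cup\{\infty\}$.

\begin{theorem}\label{th:main}
Let $\Gamma$ be a finite library on a finite domain, with equality and
constants, and let $d=d(\Gamma)$. Coherence of $\Gamma$-programs with $n$
quantifiers is
\begin{itemize}
\item[(i)] in {\rm P}, if $n\le d$;
\item[(ii)] $\Sigma^P_{n-d}$-complete, if $n>d$ and $n$ is odd;
\item[(iii)] $\Pi^P_{n-d}$-complete, if $n>d$ and $n$ is even.
\end{itemize}
When $n$ is part of the input, coherence is in {\rm P} if $d=\infty$, and is
{\rm PSPACE}-complete otherwise. The delay is computable from $\Gamma$, and
if it is finite, it is at most $2^{|D|+1}$.
\end{theorem}

\subsection{Membership}

The algorithm rests on the following lemma. In the presence of a Mal'tsev
polymorphism, it replaces a universal quantifier over any number of variables
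by unary constraints on one witness.

\begin{lemma}\label{le:elim}
Let $\Delta$ be a finite language with a Mal'tsev polymorphism. Let
$\alpha(x,y)$ and $\beta(x,y)$ be pp-formulas over $\Delta$ such that $\beta$
implies $\alpha$, with $y=(y_1,\dots,y_m)$. One can compute in polynomial
time unary relations $W_1,\dots,W_m\in\Delta^{(1)}$ such that, for every
$(a,b)$ satisfying $\beta$,
\[
\Pal_y(\alpha,\beta)(a)\iff b_i\in W_i\ \text{ for all } i.
\]
\end{lemma}
\begin{proof}
Write $\alpha_a=\{b:\alpha(a,b)\}$, and similarly $\beta_a$. For each $i$ we
define three binary relations. Each consists of the pairs $(c_i,c'_i)$ such
that, for some $a'$,
\[
\begin{array}{ll}
p_i:& c,c'\in\alpha_{a'}\text{ and }c,c'\text{ agree before position }i;\\
q_i:& c,c'\in\beta_{a'}\text{ and }c,c'\text{ agree before position }i;\\
t_i:& c,c'\in\beta_{a'}.
\end{array}
\]
They have pp-definitions of linear size, so each is computed by $|D|^2$
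applications of (F3). They have the following property.
\begin{itemize}
\item[$(*)$] If $b\in\alpha_a$ and $p_i(b_i,v)$, then some $b'\in\alpha_a$
agrees with $b$ before position $i$ and has $b'_i=v$. The same holds for
$\beta$ and $q_i$. It also holds for $\beta$ and $t_i$, without the agreement.
\end{itemize}
Indeed, take witnesses $a',c,c'$ for the pair $(b_i,v)$ and apply the
Mal'tsev operation to $(a,b)$, $(a',c)$, $(a',c')$. The result agrees with
$(a,b)$ wherever the last two tuples agree, and its $y_i$-coordinate is $v$.
Define
\begin{equation}\label{eq:W}
W_i(u):=\Pal_{v,v'}\bigl(t_i(u,v)\wedge p_i(v,v'),\ q_i(v,v')\bigr).
\end{equation}
Let $b\in\beta_a$. We must show that $\alpha_a=\beta_a$ if and only if
$W_i(b_i)$ holds for all $i$.

Suppose that $\alpha_a=\beta_a$. The existential part of $W_i(b_i)$ is
witnessed by $v=v'=b_i$. Let $t_i(b_i,v)$ and $p_i(v,v')$ hold. By $(*)$,
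there is $b'\in\beta_a$ with $b'_i=v$. Again by $(*)$, there is
$b''\in\alpha_a$ that agrees with $b'$ before $i$ and has $b''_i=v'$. Both
tuples are in $\beta_a$, so $q_i(v,v')$ holds.

Suppose instead that $c\in\alpha_a\setminus\beta_a$. Choose $b'\in\beta_a$
with the longest common prefix with $c$, and let $i$ be the first position
where they differ. Then $t_i(b_i,b'_i)$ and $p_i(b'_i,c_i)$ hold. If
$q_i(b'_i,c_i)$ held, $(*)$ would give a tuple in $\beta_a$ with a longer
common prefix with $c$. So $W_i(b_i)$ fails.
\end{proof}

Let $\Gamma_s$ be the finite language that consists of $\Gamma$ and all unary
relations of $\Gamma^{(s)}$. We have
$\Pal_y(\alpha,\beta)=\Pal_y(\alpha,\alpha\wedge\beta)$, and
Lemma~\ref{le:elim} rewrites this relation as
$\exists y\,(\alpha\wedge\beta\wedge\bigwedge_iW_i(y_i))$. By induction on $s$,
\begin{equation}\label{eq:fin}
\Gamma^{(s)}=\pp{\Gamma_s}\quad\text{if $s=0$ or $\Gamma^{(s-1)}$ has a
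Mal'tsev polymorphism.}
\end{equation}

We cannot apply Lemma~\ref{le:elim} directly to the winning positions of a
game, since they need not form a relation in any stage. We apply it to the
positions from which optimal play lasts at least a given number of moves.

\begin{lemma}\label{le:alg}
If $n$ is easy for $\Gamma$, the winner of a game over $\Gamma$ with $n$
moves can be found in polynomial time. If $d(\Gamma)=\infty$, this also holds
when $n$ is part of the input.
\end{lemma}
\begin{proof}
A \emph{position} before move $i$ is any assignment to
$X_1\cup\dots\cup X_{i-1}$. Its \emph{remoteness} \cite{Smith} is $0$ if no
move is possible. Otherwise it is one more than the least even remoteness of
a successor, if there is such a successor, and one more than the greatest
remoteness of a successor if there is none. By backward induction, the
remoteness is at most $n-i+1$, and the player to move wins exactly when it is
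odd.

Let $A^i_j$ be the set of positions before move $i$ with remoteness at least
$j$, and put $B^i_j=\varphi_i\wedge A^{i+1}_j$. Then $A^i_0$ contains all
positions. For $j\ge1$, a position is in $A^i_j$ exactly when some successor
has remoteness at least $j-1$ and no successor has even remoteness below
$j-1$. Hence
\[
A^i_j=\exists X_i\,B^i_{j-1}\ \wedge
\bigwedge_{l\le j-2,\ l\text{ even}}\Pal_{X_i}(B^i_l,B^i_{l+1}).
\]
Suppose that Lemma~\ref{le:elim} applies to each pair $B^i_l,B^i_{l+1}$ in
this formula, and let $\omega^i_l(X_i)$ be the resulting conjunction of unary
atoms. Since $B^i_{j-1}\subseteq B^i_{l+1}$, any witness for the first
conjunct can be used to evaluate all the others. Thus
\begin{equation}\label{eq:rec}
A^i_j=\exists X_i\Bigl(\varphi_i\wedge A^{i+1}_{j-1}\wedge
\bigwedge_{l\le j-2,\ l\text{ even}}\omega^i_l\Bigr).
\end{equation}

Let $n\in\{2s+1,2s+2\}$ be easy. By (F2) and Lemma~\ref{le:cross}, all stages
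before $\Gamma^{(s)}$ have a Mal'tsev polymorphism. For decreasing $i$ and all
$j\le\min(2s+1,\,n-i+1)$, we use \eqref{eq:rec} to compute a pp-formula for
$A^i_j$ over $\Gamma_{\lfloor j/2\rfloor}$. To justify this, let $l\le j-2$ be
even. By induction, $B^i_l$ and $B^i_{l+1}$ are given by pp-formulas over
$\Gamma_{l/2}$. As $l/2\le s-1$, Lemma~\ref{le:elim} applies, and
$\omega^i_l$ is a formula over
$\Gamma_{l/2+1}\subseteq\Gamma_{\lfloor j/2\rfloor}$.

The right side of \eqref{eq:rec} contains only one formula computed earlier.
It adds to it $\varphi_i$ and at most $n|X_i|$ unary atoms. So all formulas
have size at most $O(n)$ times the size of the game, and
Lemma~\ref{le:elim} is used $O(n^2)$ times.

If $n=2s+1$, we evaluate the sentences $A^1_1,\dots,A^1_n$ by (F3) for
$\Gamma_s$, and obtain the remoteness of the initial position. If $n=2s+2$,
the first player wins exactly when $B^1_l\not\subseteq B^1_{l+1}$ for some
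even $l\le2s$. We test this by (F4) for $\Gamma_s$.

If $d(\Gamma)=\infty$, every stage has a Mal'tsev polymorphism. There are
finitely many unary relations, so the sequence $\Gamma_s$ is eventually
constant. The whole computation then takes place in one fixed finite language
with a Mal'tsev polymorphism, and its cost is polynomial in $n$ as well.
\end{proof}

\subsection{Hardness}

We first show that a stage costs two additional moves in total, however many
guards use it. The idea is to postpone the verification of every guard by
exactly two moves.

\begin{lemma}\label{le:sim}
Let $\Delta\subseteq\Gamma^{(s)}$ be finite. There is a polynomial-time
transformation that maps, for all $n$, games over $\Delta$ with $n$ moves to
games over $\Gamma$ with $n+2s$ moves and the same winner.
\end{lemma}
\begin{proof}
We may always replace an atom of $\varphi_i$ by a pp-definition and add its
auxiliary variables to $X_i$. Later guards do not mention these variables, so
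the winner is unchanged. This proves the case $s=0$.

Let $s\ge1$. By the same replacement, we may assume that every atom has the
form $\Pal_y(R,S)(x)$, with $R$ and $S$ from a fixed finite language
$\Delta'\subseteq\Gamma^{(s-1)}$. We may also assume $R\ne\emptyset$, since an
atom with empty $R$ can be replaced by $z=a\wedge z=b$ for distinct constants
$a,b$. It suffices to construct a game over $\Delta'$ with $n+2$ moves.

In the new game, $X_i$ is still assigned at move $i$, but freely. For each
occurrence of an atom $\Pal_y(R,S)(x)$ in $\varphi_i$, we take fresh tuples
$u,v,v'$ and add the following to three consecutive moves.
\[
\begin{array}{lll}
\text{move} & \text{variables assigned} & \text{guard}\\ \hline
i\ \text{(claim)} & u,v & R(u,v)\\
i+1\ \text{(challenge)} & v' & R(u,v')\\
i+2\ \text{(verification)} & \text{none} & u=x\ \wedge\ S(u,v')
\end{array}
\]
A claim is always possible because $R\ne\emptyset$. A challenge is always
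possible by taking $v'=v$. So only a verification can prevent a move. If the
atom is true, the claim can be made with $u=x$, and its verification succeeds
after every challenge. If the atom is false, then after every claim some
challenge makes the verification fail: either $u\ne x$, or some $v'$
satisfies $R(u,v')\wedge\neg S(u,v')$.

The winner of the original game follows her strategy on the blocks $X_i$, and
makes her claims with $u=x$, for as long as all original guards are
satisfied. Suppose that her opponent violates one, first at move $i$. At move
$i+1$ she challenges a false atom and makes arbitrary claims. This move is
legal, because its verifications concern her claims at move $i-1$. Her
opponent then has no move $i+2$. If no guard is violated, then move $n$ is
hers, since her strategy wins the original game. All her verifications
succeed, so she can also make the last move $n+2$. In both cases she wins.
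\end{proof}

In a \emph{formula game with $k$ blocks}, two players alternately assign sets
$V_1,\dots,V_k$ of Boolean variables. The player who assigns $V_k$ wins
exactly when a given nonempty 3-CNF $\psi$ is true. Deciding whether the
first player wins is $\Sigma^P_k$-complete, and PSPACE-complete if $k$ is
part of the input \cite{Sto}.

\begin{lemma}\label{le:hard}
In each of the following cases there is a finite $\Delta'\subseteq\pp\Delta$
and a polynomial-time transformation of formula games into games over
$\Delta'$ with the same winner.
\begin{itemize}
\item[(a)] If $\Delta$ has no WNU polymorphism, $k$ blocks become $k$ moves.
\item[(b)] If $\Delta$ is finite and has no edge polymorphism, $k$ blocks
become $k+1$ moves.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Take $K$ and $h$ from (F2). Represent every variable of $V_i$ by a tuple
that is assigned at move $i$ and constrained to $K$. Add the preimages of the
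clauses of $\psi$ to the last guard.

\smallskip\noindent
(b) \emph{A switch.} Let $F$ be the algebra of binary polymorphisms of
$\Delta$. It is free on the projections $\bx,\by$ in the variety generated by
the algebra of polymorphisms. By (F5), this variety is not congruence
modular. By Day's theorem \cite{Day}, its free algebra on generators
$a,b,c,e$ therefore satisfies
\[
(a,e)\notin\Cg(b,c)\vee\kappa,\qquad
\kappa=\Cg\bigl((a,e),(b,c)\bigr)\cap\Cg\bigl((a,b),(c,e)\bigr),
\]
where $\Cg$ denotes the generated congruence. Map this free algebra to
$F\times F$ by
\[
a\mapsto(\by,\bx),\quad b\mapsto(\bx,\bx),\quad
c\mapsto(\bx,\by),\quad e\mapsto(\by,\by).
\]
The kernel is $\kappa$. The map is onto, since by idempotence
$f(g(b,c),g(a,e))$ is sent to $(f,g)$. Hence the congruence $\theta$ of
$F\times F$ generated by $((\bx,\bx),(\bx,\by))$ does not relate $(\by,\bx)$
and $(\by,\by)$.

Let $T(z,u,u')$ mean that $\theta$ relates $(z,u)$ and $(z,u')$. By (F1),
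$T\in\pp\Delta$. For each $z\in F$, the relation
$T_z=\{(u,u'):T(z,u,u')\}$ is an equivalence on $F$, and we have just seen
that $T_{\by}\ne F^2$. On the other hand $T_{\bx}=F^2$, because $\theta$
relates every $(\bx,g)=g((\bx,\bx),(\bx,\by))$ to
$g((\bx,\bx),(\bx,\bx))=(\bx,\bx)$.

Let $\eta$ be maximal among the relations $T_z$ other than $F^2$. The set
$Z=\{z\in F:T_z\supseteq\eta\}$ is pp-definable from $T$ and constants. Each
$z\in Z$ is either \emph{on}, meaning $T_z=F^2$, or \emph{off}, meaning
$T_z=\eta$. Both kinds occur.

\smallskip\noindent
\emph{Monotone guards.} Let $\mu$ be a formula built with $\wedge$ and $\vee$
from statements ``$z$ is on'', where the variables $z$ range over $Z$.
Translate each statement to $T_z$, conjunction to intersection, and
disjunction to relational composition. This gives a pp-formula of linear
size. By induction, it defines $F^2$ when $\mu$ is true and $\eta$ when $\mu$
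is false. Applying it to a constant pair outside $\eta$ expresses $\mu$. So
every such $\mu$ can be used as a guard over $\Delta'=\Delta\cup\{T,Z\}$.

\smallskip\noindent
\emph{The game.} At move $i\le k$, the player assigns a variable
$z^i_\ell\in Z$ for every literal $\ell$ over $V_1\cup\dots\cup V_i$. The
move \emph{asserts} $\ell$ if $z^i_\ell$ is off. The guard requires, for each
$\ell$, that $z^i_\ell$ or $z^i_{\neg\ell}$ is on. For $\ell$ over the earlier
blocks, it also requires that $z^i_\ell$ or $z^{i-1}_{\neg\ell}$ is on. Thus
the player may assert any consistent set of literals that does not contradict
the previous move. The guard of move $k+1$ says that, for some clause of
$\psi$, the variables $z^k_\ell$ of all its literals are on. All these guards
are monotone.

The winner of the formula game maintains a play
$\sigma_1\subseteq\sigma_2\subseteq\cdots$ of that game which follows her
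strategy. Here $\sigma_i$ is a total assignment to $V_1\cup\dots\cup V_i$,
viewed as a set of literals. She ensures that the literals asserted at move
$i$ form a subset of $\sigma_i$, with equality at her own moves. This is
possible. At her own move, asserting $\sigma_i$ is legal. At her opponent's
move, the asserted literals cannot contradict $\sigma_{i-1}$, so they are
contained in some extension $\sigma_i$.

If move $k$ is hers, then $\sigma_k$ satisfies $\psi$, and her opponent has
no move $k+1$. Otherwise $\sigma_k$ falsifies a clause. No literal of this
clause has been asserted at move $k$, so she makes move $k+1$. In both cases
she wins.
\end{proof}

\subsection{The Classification}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(Membership) Lemma~\ref{le:alg} gives (i) and the case $d=\infty$. Let $n>d$.
After $n-d$ moves, a game with $d$ moves remains. If $d\ge1$, we add the
variables already assigned to its first block, fix their values by constants,
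and solve it by Lemma~\ref{le:alg}. If $d=0$, the player to move has lost.
Thus \eqref{eq:game} is expressed by $n-d$ alternating quantifiers and a
polynomial-time predicate, and deciding it is in $\Sigma^P_{n-d}$. For
unbounded $n$, it can be evaluated in polynomial space.

\smallskip\noindent
(Hardness) If $d=2s$, then $\Gamma^{(s)}$ has no WNU polymorphism.
Lemmas~\ref{le:hard}(a) and~\ref{le:sim} turn formula games with $k$ blocks
into games over $\Gamma$ with $k+2s$ moves.

If $d=2s+1$, then $\Gamma^{(s)}$ has a WNU polymorphism but no edge
polymorphism. By Lemma~\ref{le:cross} and \eqref{eq:fin},
$\Gamma^{(s)}=\pp{\Gamma_s}$. So the finite language $\Gamma_s$ has no edge
polymorphism, and Lemmas~\ref{le:hard}(b) and~\ref{le:sim} give games over
$\Gamma$ with $k+1+2s$ moves.

In both cases $k$ blocks become $k+d$ moves. Hence deciding \eqref{eq:game} is
$\Sigma^P_{n-d}$-hard for $n>d$. Coherence is this problem for odd $n$ and
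its complement for even $n$, which proves (ii) and (iii). The reductions are
uniform in $k$, and formula games remain PSPACE-complete when the parity of
$k$ is fixed. This gives PSPACE-hardness.

\smallskip\noindent
(Computability) Suppose that $\Gamma_s$ has been computed and generates
$\Gamma^{(s)}$. We search for a Mal'tsev polymorphism. If there is one, then
$\Gamma^{(s+1)}$ is generated by $\Gamma_s$ and the relations of the form
\eqref{eq:W}, taken over all triples of binary relations in $\pp{\Gamma_s}$.
So $\Gamma_{s+1}$ is computable by (F1). If $\Gamma_{s+1}=\Gamma_s$, all later
stages coincide and $d=\infty$. Otherwise a unary relation has been added,
and we continue. If $d$ is finite, we reach the first stage $\Gamma^{(r)}$
without a Mal'tsev polymorphism at some $r<2^{|D|}$. Then $2r\le d\le2r+2$ by
Lemma~\ref{le:cross}, and (F6) for $\Gamma_r$ determines the value.
\end{proof}

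A prefix that ends with $\forall^{st}$ and is followed by tests in $C$
differs slightly from our normal form, because $C$ generates no variables.
Such prefixes are classified once finitely many pp-definable relations are
added to the library.

\begin{proposition}\label{pr:univ}
Let $d=d(\Gamma)$. Put $d'=d$ if $d\le1$, and $d'=d-1$ otherwise. There is a
finite $\Gamma^+$ with $\Gamma\subseteq\Gamma^+\subseteq\pp\Gamma$ for which
the following holds. For programs over $\Gamma^+$ with $n$ alternating
quantifiers ending with $\forall^{st}$, and with tests in $C$ written as
constraints, coherence is in {\rm P} if $n\le d'$, and is complete for level
$n-d'$ of {\rm PH} otherwise.
\end{proposition}
\begin{proof}
These programs describe the games with $n+1$ moves in which
$X_{n+1}=\emptyset$. For $d\ge2$, Theorem~\ref{th:main} gives the upper bound.
If $d$ is also finite, the hardness proof uses Lemma~\ref{le:sim} with
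$s\ge1$. Before its last replacement of pp-definitions, that construction
yields games with an empty last block, over a fixed finite subset of
$\pp\Gamma$. We add this subset to $\Gamma$.

For $d\le1$, take $\Gamma^+=\Gamma$. An unsatisfiable $C$ simulates games with
$n$ moves, which gives the lower bound. The upper bound is immediate for
$d=0$. For $d=1$, we decide in polynomial time whether some move $n$ violates
$C$, by applying (F3) to each test in $C$ and each tuple that it rejects.
\end{proof}

\section{Modeling with Libraries}

We now compute the delays of some familiar libraries, and then construct a
library for every delay.

\subsection{Clauses}

Let $D=\{0,1\}$. Clauses with three literals define NAE, so their delay is
$0$. They behave like the unrestricted normal programs of \cite{ART}.

Horn clauses with at most three literals have the WNU polymorphism
$x\wedge y\wedge z$. They pp-define $\neg(x_1\wedge\dots\wedge x_k)$ for
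every $k$. No edge operation of arity $k+1$ preserves this relation, as its
$k$ identities show for $x=1$ and $y=0$. Their delay is therefore $1$.

Clauses with two literals are preserved by the majority operation, which
becomes an edge operation when a dummy first argument is added. No Mal'tsev
operation preserves $x\vee y$, since it would map $01,11,10$ to $00$. By
Lemma~\ref{le:cross}, the delay is $2$. The same holds for the library whose
only clause is $x\vee y$.

\subsection{Cosets}

Let $D$ be a finite group, not necessarily abelian, and let $\Gamma$ consist
of cosets of subgroups of powers of $D$. Linear equations are a special case.
Every nonempty pp-definable relation is again a coset, and is preserved by
the Mal'tsev operation $xy^{-1}z$. All nonempty fibers $\alpha_a$ of a coset
$\alpha$ have the same size. Hence, for cosets $\beta\subseteq\alpha$, the
relation $\Pal_y(\alpha,\beta)$ is either $\exists y\,\beta$ or empty. So all
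stages coincide, and the delay is $\infty$.

\subsection{Hidden Relations}

If a library contains all unary relations, then $\Gamma_1=\Gamma_0$ and its
delay is $0$, $1$, $2$ or $\infty$. To obtain other values, we hide a relation
in the number of ways in which a tuple can be represented.

Let $\Delta$ be a library on $D_0$. Choose $W\subseteq D_0^m$ that generates
$\pp\Delta$ together with equality and constants, for instance the product of
the nonempty relations of $\Delta$. Put
\[
D=(D_0^m\times\{0\})\cup\bigl((D_0^m\setminus W)\times\{1\}\bigr),
\]
and let $\pi=(\pi_1,\dots,\pi_m):D\to D_0^m$ be the projection. Tuples in $W$
have one preimage, and all other tuples have two. The library $H(\Delta)$ on
$D$ consists of equality, constants, and the binary relations
$\pi_i(e)=\pi_j(e')$ for $i,j\le m$. Membership in $W$ can be recovered with a
universal quantifier:
\begin{equation}\label{eq:hid}
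\pi(e)\in W\iff\Pal_{e'}\bigl(\pi(e')=\pi(e),\ e'=e\bigr).
\end{equation}

\begin{theorem}\label{th:all}
For every library $\Delta$, $d(H(\Delta))=d(\Delta)+2$. Consequently, every
element of $\mathbb N\cup\{\infty\}$ is the delay of some library.
\end{theorem}
\begin{proof}
Write $\Gamma=H(\Delta)$. For a language $\Lambda=\pp\Lambda$ on $D_0$, let
$\widehat\Lambda$ consist of the relations on $D$ of the form
\[
\varepsilon(e_1,\dots,e_k)\wedge R(\pi(e_1),\dots,\pi(e_k)),
\]
where $R\in\Lambda$ and $\varepsilon$ is a conjunction of equations between
variables and constants. This set is closed under conjunction. It is also
closed under projection. A variable that $\varepsilon$ equates with another
term is eliminated by substitution. Any other variable is eliminated by
projecting $R$, since $\pi$ is onto.

Let $\Lambda_0$ be the language generated by equality and constants on $D_0$.
Then $\Gamma^{(0)}\subseteq\widehat{\Lambda_0}$. We claim that
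\begin{equation}\label{eq:shift}
\Gamma^{(s+1)}=\widehat{\Delta^{(s)}}\qquad(s\ge0).
\end{equation}

($\supseteq$) For a relation $R$ on $D_0$, let $R^\circ$ be its preimage under
$\pi_1$. As $\pi_1$ is onto, the map $R\mapsto R^\circ$ commutes with
pp-definitions and with $\Pal$. The preimages of equality and of the
constants are in $\Gamma^{(0)}$. The relation $W^\circ$ is defined by
$\exists e\,(\pi(e)\in W\wedge\bigwedge_i\pi_i(e)=\pi_1(e_i))$, so it is in
$\Gamma^{(1)}$ by \eqref{eq:hid}. By induction, $R^\circ\in\Gamma^{(s+1)}$ for
all $R\in\Delta^{(s)}$. Finally, $R(\pi(e_1),\dots,\pi(e_k))$ is pp-definable
from $R^\circ$ and $\Gamma$.

($\subseteq$) Consider $\Pal_y(\alpha,\beta)(x)$ with
$\alpha,\beta\in\widehat\Lambda$. Eliminate by substitution every variable of
$y$ that the equations of $\alpha$ identify with another term. The remaining
equations of $\alpha$ concern only $x$ and can be moved outside $\Pal$. We may
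thus assume that $\alpha=R(\pi(x),\pi(y))$. Since $\Pal$ distributes over
conjunctions in its second argument, we treat each conjunct of $\beta$
separately.
\begin{itemize}
\item A conjunct $S(\pi(x),\pi(y))$ gives $\Pal(R,S)(\pi(x))$.
\item An equation that is trivial or does not involve $y$ gives that equation
together with $\exists y\,\alpha$.
\item An equation $y_i=t$, where the term $t$ is not $y_i$, can be replaced by
$\pi(y_i)=\pi(t)\wedge\pi(y_i)\in W$. This condition implies the equation.
Conversely, suppose that the equation holds for all $y\in\alpha_x$. If some
such $y$ had $\pi(y_i)\notin W$, changing $y_i$ to the other preimage would
preserve $\alpha$ and violate the equation.
\end{itemize}
So $\Pal_y(\alpha,\beta)\in\widehat{\Lambda'}$, where $\Lambda'$ is generated
by the relations $\Pal(R,S)$ with $R\in\Lambda$ and
$S\in\pp{\Lambda\cup\{W\}}$. For $\Lambda=\Delta^{(s)}$ we have
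$\Lambda'=\Delta^{(s+1)}$. For $\Lambda=\Lambda_0$, a nonempty $R$ is a
conjunction of equations, which we again remove by substitution. What remains
has the form $\forall y\,S(x,y)$, that is, $\bigwedge_cS(x,c)$ over all
constant tuples $c$. Hence $\Lambda'\subseteq\Delta^{(0)}$ in this case.
Induction on $s$ proves \eqref{eq:shift}.

Next we show that $\widehat\Lambda$ has a WNU (edge) polymorphism if and only
if $\Lambda$ has one. A polymorphism of $\widehat\Lambda$ preserves the kernel
of $\pi_1$ and every $R^\circ$ with $R\in\Lambda$. It therefore induces a
polymorphism of $\Lambda$ that satisfies the same identities.

Conversely, let $f$ be a WNU or edge polymorphism of $\Lambda$. Define
$\hat f(e_1,\dots,e_k)=(f(\pi(e_1),\dots,\pi(e_k)),0)$, with two exceptions.
On a constant tuple, $\hat f$ returns its entry. In the edge case, on a tuple
that matches an edge identity, it returns the value that the identity
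prescribes. This is well defined, because no two of the sets of positions in
the edge identities are equal or complementary. The operation $\hat f$ is
idempotent, satisfies the required identities, and is mapped to $f$ by $\pi$.
Thus it preserves $\widehat\Lambda$.

Every idempotent operation preserves $\Lambda_0$, so $\Gamma^{(0)}$ has an edge
polymorphism, and $1$ and $2$ are easy for $\Gamma$. By \eqref{eq:shift},
$n+2$ is easy for $\Gamma$ exactly when $n$ is easy for $\Delta$. This proves
the first assertion. The second follows from the examples with delays $0$,
$1$ and $\infty$.
\end{proof}

\begin{example}
Let $W$ be the Boolean relation $x\vee y$. The domain has five values, which
we write as $00,\,00',\,01,\,10,\,11$. Apart from equality and constants, a
test only requires that a given bit of one value equals a given bit of
another. The delay is $4$. So coherence is in P with up to four quantifiers,
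NP-complete with five, and $\Pi^P_2$-complete with six.
\end{example}

\section{Related Work and Discussion}

We compare the classification with results for neighboring formalisms, and
identify the sources of the techniques.

\paragraph{ASP(Q) vs QBF.}
For QBFs whose matrix is taken from a Boolean constraint language, Horn
clauses, binary clauses and linear equations are all tractable. Hemaspaandra
\cite{Hem} gives the dichotomy for each number of alternations. When
quantifiers range over solutions, these three languages have delays $1$, $2$
and $\infty$. This gives a quantitative form to the distinction drawn in
\cite{ART}.

Translations of ASP(Q) into QBF, such as those of Faber, Mazzotta and Ricca
\cite{FMR}, start from one quantifier block for each program. By
Theorem~\ref{th:main}, for fixed $n>d(\Gamma)$ there is a polynomial-time
translation of $\Gamma$-programs into prenex QBFs with $n-d(\Gamma)$ blocks.
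Fewer blocks are impossible unless PH collapses. Other complexity results for
ASP(Q) concern its extension by weak constraints \cite{MRT,CMR}.

\paragraph{ASP(Q) vs QCSP.}
In the quantified CSP (QCSP), a universal variable ranges over the whole
domain. This is the special case of our games in which the universal player
has empty guards. With unbounded prefixes, some finite-domain QCSPs are
complete for DP, for $\Theta^P_2$ \cite{ZM} and for $\Pi^P_2$ \cite{Zhuk2}.
Zhuk \cite{Zhuk2} proved that each is in $\Pi^P_2$ or PSPACE-complete.

Quantification over the solutions of a CSP was proposed for modeling by
Benedetti, Lallouet and Vautard \cite{BLV}, under the name QCSP$^+$.
Theorem~\ref{th:main} classifies that problem, for prefixes that end with an
existential quantifier, when all constraints come from one finite language
with equality and constants. Bodirsky and Chen \cite{BC} classified a
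different variant, in which each variable is confined to a subset of the
domain that does not depend on earlier moves.

\paragraph{One and two quantifiers.}
A game with one move is a CSP instance, and a game with two moves asks
whether one pp-formula is contained in another. Bova, Chen and Valeriote
\cite{BCV} proved the hardness results for containment. They derived a
trichotomy between P, coNP-complete and $\Pi^P_2$-complete from two
conjectures that are now the theorems (F3) and (F5). These two cases depend
only on the polymorphisms of the initial stage having the WNU or the edge
property. Theorem~\ref{th:all} shows that longer prefixes need more
information: all the libraries $H(\Delta)$ have an edge polymorphism, yet
they realize every delay from $2$ on.

\paragraph{Further related work.}
Sentence \eqref{eq:game} has the shape of the nested programs of the
stable-unstable semantics \cite{BJT}. Haase, Mansutti and Pouly \cite{HMP}
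give sufficient conditions for the tractability of first-order sentences with
a fixed number of negations, and apply them to weak arithmetic theories. They
represent definable sets by nested differences. Our chains
$A^i_0\supseteq A^i_1\supseteq\cdots$ are a representation of this kind.

Remoteness is a classical notion from combinatorial game theory, due to
Steinhaus and developed by Smith \cite{Smith}. The relations $p_i,q_i$ and
property $(*)$ come from the algorithm of Bulatov and Dalmau \cite{BD}. The
relation $E$ obtained in Lemma~\ref{le:cross} is a compatible cross in the
sense of Kearnes and Szendrei \cite{KS}. The switch in
Lemma~\ref{le:hard}(b) is a special pentagon in the sense of Opr\v{s}al
\cite{Opr}, and evaluating formulas on pentagons by intersection and
composition follows \cite{BCV}.

\section{Conclusions}

We have determined the complexity of quantifying over answer sets for
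generate-and-test programs over any finite library with equality and
constants, and for every alternating prefix that ends with an existential
quantifier. The last $d(\Gamma)$ quantifiers can be evaluated in polynomial
time, and each further quantifier adds one level of PH. The delay is
computable, and it can take any value.

The classification does not cover recursion that passes through several
modules, or libraries without constants. For prefixes that end with a
universal quantifier, it may require the enlargement of the library in
Proposition~\ref{pr:univ}. These cases remain open. Another task is to find
out whether the elimination step \eqref{eq:rec}, which needs only
satisfiability calls and only removes values from domains, is useful in
ASP(Q) solvers.

\end{document}
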